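# THE EXACT MINIMAX RATE FOR A CONDITIONAL TREATMENT EFFECT WITH SEPARATE NUISANCE INDICES: A STAIRCASE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately a conditional average treatment effect can be estimated at a point under a dimension reduction structure of the kind recommended by Ye, Guo and Zhu. The propensity score and the outcome regressions depend on two known blocks of covariates, disjoint from each other and from the conditioning covariate. Each low-dimensional regression has a design density as smooth as the regression itself, while the joint covariate density is only bounded above and below. Let $a$ and $b$ be the smoothness-to-dimension ratios of the two nuisance models, let $c=\max(a,b)$, and let $n^{-\rho_0}$ be the oracle rate. This rate is attainable if and only if $a+b\ge\rho_0$. Otherwise the minimax exponent is $\rho_0(a+b+c)/(\rho_0+c)$. It is not a function of $a+b$, and it is strictly smaller than the classical smooth-design exponent for nuisances with common covariates. When $a=b$, the rate improves by an explicit power of $\log n$. All bounds match up to constants. The lower bound chains about $\log n$ resolutions together so that the evidence carried by pairs of observations cancels, except at the two ends of the chain.

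*Key words and phrases:* Conditional average treatment effect, Dimension reduction, Doubly robust estimation, Minimax lower bound.

## 1. Introduction

The conditional average treatment effect (CATE) given a subvector $X_1$ of the covariates $X$ is a low-dimensional summary of treatment heterogeneity. Abrevaya, Hsu and Lieli (2015) estimated it by weighting, and Lee, Okui and Whang (2017) by a doubly robust method. Ye, Guo and Zhu (2020) compared nine doubly robust estimators. They recommended fitting the propensity score (PS) on an index $U=A^\top X$ and the outcome regressions (OR) on their own indices $V=B^\top X$. With high-order kernels, their estimator behaves as if both nuisances were known. We ask how little smoothness preserves the oracle rate, and what the best rate is when it fails.

Sharp answers are available when the nuisances depend on the *same* covariates. Write $a$ and $b$ for the smoothness of PS and OR divided by the dimension of their arguments, and $n^{-\rho_0}$ for the oracle rate. For a sufficiently regular design and $a+b<\rho_0$, the minimax exponent is
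$$
\rho_{\rm cl}=\frac{2\rho_0(a+b)}{\rho_0+a+b}. \tag{1.1}
$$
This is due to Robins et al. (2008, 2009, 2017) for average effects, and to Kennedy et al. (2024) for the effect given all of $X$. Hou and Li (2026) established the latter lower bound under a uniform design and showed that rough designs can be harder. Liu and Neykov (2026) treated global loss.

For nuisances with different arguments, the closest work we know is Escanciano and Terschuur (2026). In a difference-in-differences model, they show that the doubly robust moment has an exact finite-variance second-order correction if and only if the two covariate sets have a square-integrable density relative to the product of their marginals. That result concerns the variance of a moment function. We study the minimax risk over all estimators.

We assume that $X_1,U,V$ are known disjoint blocks of coordinates. The design densities of the low-dimensional regressions are as smooth as those regressions, and the joint density is only bounded above and below. With $c=\max(a,b)$, the findings are as follows.

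- The oracle rate is attainable exactly when $a+b\ge\rho_0$.
- If $a+b<\rho_0$, the minimax exponent is
$$
\rho=\frac{\rho_0(a+b+c)}{\rho_0+c},\qquad\text{and}\qquad a+b<\rho<\rho_{\rm cl}. \tag{1.2}
$$
For given $a,b,\rho_0$, nuisances with no common covariate therefore give a *slower* rate than (1.1). For given $a+b$, the exponent is worst at $a=b$.
- If $a=b<\rho_0/2$, the risk is smaller than $n^{-\rho}$ by a power of $\log n$, which we determine. An average of about $\log n$ doubly robust estimators attains it.

**Table 1.** Minimax mean absolute error under Conditions (C1)–(C3)

| Case | Rate | Tuning that attains it |
|---|---|---|
| $a+b\ge\rho_0$ | $n^{-\rho_0}$ | about $n$ cells for each nuisance |
| $a+b<\rho_0$, $a\ne b$ | $n^{-\rho}$ | refine only the nuisance with the larger ratio |
| $a+b<\rho_0$, $a=b$ | $n^{-\rho}(\log n)^{-\rho_0(a+1/2)/(\rho_0+a)}$ | average along a hyperbola of resolutions |

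To our knowledge, the last two rates and the staircase prior behind them are new. Several tools are borrowed. Fitting undersmoothed nuisances on separate folds follows Newey and Robins (2018), and McClean et al. (2024) refine one of them beyond $n$ cells. Polynomial bias corrections and hyperbolic sets of resolutions occur in Robins et al. (2008, 2017). Mixtures of random bumps are used by Robins et al. (2009) and Kennedy et al. (2024), and clusters of nearby design points by Shen et al. (2020). To keep our densities bounded when $a=b$, we use the complex Riesz product of Salem and Zygmund (1947).

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

## 2. Framework and Notation

We observe $n$ independent copies of $(X,Y,D)$, where $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. Let $p(X)=P(D=1\mid X)$ and $m_j(X)=E\{Y(j)\mid X\}$. The target is
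$$
\tau(x_1)=E\{Y(1)-Y(0)\mid X_1=x_1\}
$$
at a fixed $x_1\in(0,1)^k$.

Smoothness on a cube is measured by the Hölder–Zygmund norm
$$
\|F\|_s=\sup_z|F(z)|+\sup_{z,\,y\neq0}|y|^{-s}\,\big|\nabla_y^{\lfloor s\rfloor+1}F(z)\big|,
$$
where $\nabla_yF(z)=F(z+y)-F(z)$ and all arguments lie in the cube. For noninteger $s$ it is equivalent to the usual Hölder norm.

Fix $H\ge2$, positive $\alpha,\beta,\gamma$, and the dimensions. Let $\mathcal P$ be the set of laws satisfying the following conditions.

**(C1)** (Ignorability and bounds) $(Y(1),Y(0))\perp D\mid X$, $|Y(j)|\le1$ and $1/4\le p\le3/4$. The covariate $X$ has a density $\theta$ on $[0,1]^d$ with $1/2\le\theta\le2$.

**(C2)** (Separate indices) $X_1$, $U=A^\top X$ and $V=B^\top X$ are known disjoint blocks of coordinates of $X$, of dimensions $k,d_A,d_B\ge1$. Moreover, $p(X)=g(U)$ and $m_j(X)=r_j(V)$ for $j=0,1$.

**(C3)** (Smoothness) Let $f$ and $\theta_A$ be the densities of $X_1$ and $U$, and let $q_j(v)\,dv=P(D=j,V\in dv)$. Then $\|g\|_\alpha$, $\|\theta_A\|_\alpha$, $\|r_j\|_\beta$, $\|q_j\|_\beta$, $\|\tau\|_\gamma$ and $\|f\|_\gamma$ are at most $H$.

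Condition (C3) is the usual setting for the higher-order Nadaraya–Watson bias bounds that Ye, Guo and Zhu (2020) apply to each low-dimensional regression. It does not require $\theta$ to be smooth.

Put
$$
a=\alpha/d_A,\qquad b=\beta/d_B,\qquad c=\max(a,b),\qquad \rho_0=\gamma/(2\gamma+k).
$$
Let $\ell_n=\log n$ if $a=b<\rho_0/2$, and $\ell_n=1$ otherwise. Define
$$
R_n=\begin{cases}n^{-\rho_0},&a+b\ge\rho_0,\\[2pt]
\big(n^{a+b+c}\,\ell_n^{\,c+1/2}\big)^{-\rho_0/(\rho_0+c)},&a+b<\rho_0.\end{cases}
$$
In the first case set $J=0$. In the second set $J=\lceil\log(n\ell_nR_n^{1/\rho_0})\rceil$, and direct substitution gives
$$
e^J\asymp n\ell_nR_n^{2+k/\gamma},\qquad
R_n\asymp n^{-a-b}e^{-cJ}\ell_n^{-1/2},\qquad
\frac J{\log n}\to\frac{\rho_0-a-b}{\rho_0+c}\in(0,1). \tag{2.1}
$$
Throughout, $n$ is sufficiently large, and $C$ denotes constants that do not depend on $n$ or on the law.

## 3. Doubly Robust Estimation

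For $K\ge1$, take the finest dyadic partition of the relevant unit cube into at most $K$ congruent cubes. Let $\Pi_K$ be the orthogonal projection, in Lebesgue $L_2$, onto piecewise polynomials of degree at most $\lfloor\max(\alpha,\beta,\gamma)\rfloor$. Write $\Pi_K(z,z')$ for its kernel. Split the sample into a fixed number of folds, each of size of order $n$.

The first step estimates four ratios $F=s/q$, where
$$
s(z)\,dz=E(\zeta;Z\in dz),\qquad q(z)\,dz=E(\chi;Z\in dz).
$$
Let $D^{(j)}=1\{D=j\}$. The choice $(Z,\zeta,\chi)=(U,1,D^{(j)})$ gives $w_1=1/g$ and $w_0=1/(1-g)$. The choice $(V,D^{(j)}Y,D^{(j)})$ gives $r_j$. In every case $1/8\le q\le2$.

Let $\hat s_K(z)$ and $\hat q_K(z)$ be fold averages of $\zeta\,\Pi_K(z,Z)$ and $\chi\,\Pi_K(z,Z)$. On a pilot fold, truncate $\hat q_{\sqrt n}$ to $[1/8,2]$ and call its reciprocal $\lambda_0$. With $\eta_0=\min(a,b,1/4)/2$ and $N=\lceil c/\eta_0\rceil$, define
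$$
\hat\lambda=\lambda_0\sum_{l=0}^N\prod_{t=1}^l(1-\lambda_0\hat q_n),\qquad
\hat F_K=\hat\lambda\hat s_K+\hat\lambda\hat s_n(1-\hat\lambda\hat q_K),\quad K\ge n. \tag{3.1}
$$
Every occurrence of a hatted quantity on the right sides, including each factor of each product, uses its own folds. The assignment of folds is the same for all $K$, and the four ratios use disjoint folds. This gives $\hat w_{j,K}$ and $\hat r_{j,L}$.

The set of resolution pairs is
$$
\mathcal K=\begin{cases}
\{(n,n)\},&a+b\ge\rho_0,\\
\{(ne^J,n)\},&a+b<\rho_0,\ a>b,\\
\{(n,ne^J)\},&a+b<\rho_0,\ a<b,\\
\{(ne^l,ne^{J-l}):1\le l\le J\},&a+b<\rho_0,\ a=b.
\end{cases}
$$
The second step smooths the pseudo-outcomes
$$
\hat\Psi_j=\frac1{|\mathcal K|}\sum_{(K,L)\in\mathcal K}
\Big[\hat r_{j,L}(V)+D^{(j)}\hat w_{j,K}(U)\{Y-\hat r_{j,L}(V)\}\Big].
$$
Let $\mathbb P_n$ average over a last fold, and put $Q=R_n^{-k/\gamma}$. The estimator $\hat\tau(x_1)$ is the truncation to $[-2,2]$ of
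$$
\frac{\mathbb P_n\{\Pi_Q(x_1,X_1)(\hat\Psi_1-\hat\Psi_0)\}}
{\max\{1/2,\ \mathbb P_n\Pi_Q(x_1,X_1)\}}. \tag{3.2}
$$

## 4. Asymptotic Properties

### 4.1 The Attainable Rate

**Theorem 1.** *For the model (C1)–(C3), the estimator of Section 3 satisfies*
$$
\sup_{P\in\mathcal P}E_P|\hat\tau(x_1)-\tau(x_1)|\le CR_n .
$$

**Remark 1.** A single pair with $n\le K,L\le n^2$ has nuisance bias $O(K^{-a}L^{-b})$ and inflates the variance by a factor $O(KL/n^2)$. For fixed $KL$, the bias bound is smallest when all refinement goes to the nuisance with the larger ratio. If $a=b$, all pairs on a hyperbola tie. Their biases are nearly orthogonal, and so are their leading stochastic errors. Averaging therefore reduces both.

### 4.2 The Lower Bound

**Theorem 2.** *For the model (C1)–(C3),*
$$
\inf_{\tilde\tau}\sup_{P\in\mathcal P}E_P|\tilde\tau-\tau(x_1)|\ge R_n/C,
$$
*where the infimum is over all estimators. The bound already holds on the submodel where $Y(0)=0$, $Y(1)\in\{-1,1\}$, $P(D=1)=1/2$, and $V$ is uniform and independent of $(U,D)$.*

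**Remark 2.** In this submodel, a difference of sample means estimates the average effect at the root-$n$ rate. The confounding appears only after conditioning on $X_1$. The bound also applies to any larger model, including those with unknown $A$ and $B$.

**Remark 3.** Here is an informal account of the construction. Perturb PS on $K$ cells and OR on $L$ cells. Correlate the perturbations through the design in a window of width $h$ around $x_1$, so that $\tau(x_1)$ moves by $\Delta$. Pairs of observations in a common cell carry information of order $nh^k\Delta^2(n/K+n/L)$. Triples carry only $nh^k\Delta^2n^2/(KL)$.

We superimpose such perturbations along a staircase in the $(\log K,\log L)$ plane, with contributions $+\Delta,-\Delta,\dots,+\Delta$. Each resolution except the finest of each kind is used twice, with opposite signs. Its pairwise evidence cancels, while the total shift remains $\Delta$.

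### 4.3 A Comparison of the Exponents

For $a+b<\rho_0$, the function $s\mapsto\rho_0(a+b+s)/(\rho_0+s)$ is strictly increasing. Its values at $s=0$, $c$ and $a+b$ are $a+b$, $\rho$ and $\rho_{\rm cl}$. This proves the inequalities in (1.2).

For example, take $k=1$, $\gamma=2$ and $a+b=1/5$. Formula (1.1) gives $4/15\approx0.267$, however the sum is divided. In our model $(a,b)=(3/20,1/20)$ has exponent $14/55\approx0.255$, and $a=b=1/10$ has rate $n^{-0.24}(\log n)^{-0.48}$.

## 5. Conclusion

Under (C1)–(C3), the minimax risk is of exact order $R_n$, and doubly robust estimation attains it. Giving PS and OR separate indices leaves the threshold $a+b=\rho_0$ in its classical form, but changes the rate below it. Our estimator uses the indices and the smoothness orders. We have not treated adaptation to these, or the exact rate for overlapping blocks.

## 6. Supplementary Material

### 6.1 Technical Facts

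We use two standard facts on a cube of dimension $d'$.

**(F1)** $\|FG\|_s\le C\|F\|_s\|G\|_s$ (Triebel, 1983). By the geometric series, $\|(1+F)^{-1}-1\|_s\le C\|F\|_s$ when $\|F\|_s$ is small.

**(F2)** $\|F-\Pi_KF\|_\infty\le C\|F\|_sK^{-s/d'}$ for $s\in\{\alpha,\beta,\gamma\}$. This is the multivariate Whitney inequality (Brudnyi, 1970), applied on each cell.

The ranges of the $\Pi_K$ are nested. Also, $|\Pi_K(z,z')|\le CK$ and $\int|\Pi_K(z,z')|\,dz'\le C$.

### 6.2 Proof of Theorem 1

By (F1), the functions $s$ and $q$ of each ratio have bounded norm of order $\alpha$ if $Z=U$, and of order $\beta$ if $Z=V$.

Apply Bernstein's inequality to the polynomial coefficients on each pilot cell. It gives $\|\hat q_{\sqrt n}-\Pi_{\sqrt n}q\|_\infty\le Cn^{-1/8}$ outside an event of probability at most $C\sqrt n\exp(-n^{1/4}/C)$. By (F2), all four pilots satisfy $\|1-\lambda_0q\|_\infty\le Cn^{-\eta_0}$ with probability at least $1-C/n$. Since the loss is bounded, we may condition on such pilots and treat them as fixed.

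Call a family $\{\hat F_K:K\ge n\}$ *regular* if, uniformly in all arguments,
$$
|E\hat F_K(z)|\le C,\qquad
|\mathrm{Cov}\{\hat F_K(z),\hat F_{K'}(z')\}|\le C\,\frac{\min(K,K')}n,
$$
$$
\iint|\mathrm{Cov}\{\hat F_K(z),\hat F_{K'}(z')\}|\,dz\,dz'\le \frac Cn .
$$

**Lemma 1.** *The family (3.1) is regular. If $Z=U$, then uniformly in $z$ and $K\ge n$,*
$$
E\hat F_K-F=q^{-1}(\Pi_Ks-s)-Fq^{-1}(\Pi_Kq-q)+O(n^{-2a}). \tag{6.1}
$$
*If $Z=V$, the same holds with $b$ in place of $a$.*

**Proof.** The covariance of $\hat s_K(z)$ and $\hat s_{K'}(z')$ is bounded in absolute value by
$$
\frac Cn\Big\{1+\int|\Pi_K(z,y)\Pi_{K'}(z',y)|\,dy\Big\}.
$$
Thus $\hat s_K$ is regular. So are $\hat q_K$ and the constant families $\hat s_n$ and $\hat q_n$.

Independent sums preserve regularity. So does multiplication by an independent regular family that does not depend on $K$, because independent pairs $(\xi,\xi')$ and $(\psi,\psi')$ satisfy
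$$
\mathrm{Cov}(\xi\psi,\xi'\psi')=\mathrm{Cov}(\xi,\xi')E(\psi\psi')+E\xi\,E\xi'\,\mathrm{Cov}(\psi,\psi').
$$
Hence (3.1) is regular.

Next, summing the geometric series gives
$$
E\hat\lambda=\frac{1-(1-\lambda_0\Pi_nq)^{N+1}}{\Pi_nq}=\frac{1+\epsilon}q,\qquad \|\epsilon\|_\infty=O(n^{-a}).
$$
The first term of $\hat F_K$ therefore has mean $F+\epsilon F+(\Pi_Ks-s)/q+O(n^{-2a})$. The second has mean
$$
\{F+O(n^{-a})\}\{-\epsilon-(\Pi_Kq-q)/q+O(n^{-2a})\}.
$$
Adding them proves (6.1). $\square$

We treat the arm $j=1$ and drop its subscript. The other arm is handled identically.

**Bias.** Independence of the folds gives $E(\hat\Psi\mid X)-r(V)=-g(U)\mathcal B(U,V)$, where
$$
\mathcal B(u,v)=\frac1{|\mathcal K|}\sum_{(K,L)\in\mathcal K}(E\hat w_K-w)(u)\,(E\hat r_L-r)(v).
$$
All resolutions lie in $[n,n^2]$, so by (6.1) the two factors are $O(K^{-a})$ and $O(L^{-b})$. If $|\mathcal K|=1$, the definition of $R_n$ and (2.1) give $\|\mathcal B\|_\infty\le CR_n$.

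Now let $a=b<\rho_0/2$, and insert (6.1) into $\mathcal B$. The terms containing a remainder total at most
$$
\frac{Cn^{-2a}}J\sum_{(K,L)\in\mathcal K}(K^{-a}+L^{-a})\le\frac{Cn^{-3a}}J\le CR_n .
$$
Each of the four other terms is a bounded function times
$$
\frac1J\sum_{(K,L)\in\mathcal K}(F_1-\Pi_KF_1)(u)\,(F_2-\Pi_LF_2)(v), \tag{6.2}
$$
with $\|F_1\|_\alpha,\|F_2\|_\beta\le C$. By nestedness,
$$
\langle F_1-\Pi_KF_1,\,F_1-\Pi_{K'}F_1\rangle=\|F_1-\Pi_{\max(K,K')}F_1\|_{L_2}^2\le C\max(K,K')^{-2a},
$$
and likewise for $F_2$. The squared $L_2$ norm of (6.2) is thus at most
$$
\frac C{J^2}\sum_{l,l'=1}^J\big(n^2e^{J+|l-l'|}\big)^{-2a}\le\frac{Cn^{-4a}e^{-2aJ}}J\le CR_n^2 .
$$
In all cases $\|\mathcal B\|_{L_1}\le CR_n$. Since $\theta\le2$ and $\|\tau f\|_\gamma\le C$, the numerator of (3.2) has mean $\tau(x_1)f(x_1)+O(R_n)$.

**Variance.** The pseudo-outcome is a sum of three terms. Each is a bounded function of $(D,Y)$ times
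$$
\Gamma(U,V)=|\mathcal K|^{-1}\sum_{\mathcal K}\hat w_K(U)\hat r_L(V),
$$
possibly with one factor replaced by the regular family $1$. Regularity and independence give
$$
E\Gamma(u,v)^2\le\frac C{|\mathcal K|^2}\sum_{(K,L),(K',L')}\frac{\min(K,K')\min(L,L')}{n^2}\le\frac{Ce^J}{\ell_n}.
$$
Let $\mathrm{Cov}_w$ and $\mathrm{Cov}_r$ denote the covariances of the two families. The covariance of $\hat w_K(u)\hat r_L(v)$ and $\hat w_{K'}(u')\hat r_{L'}(v')$ is bounded in absolute value by
$$
|\mathrm{Cov}_w||\mathrm{Cov}_r|+C|\mathrm{Cov}_w|+C|\mathrm{Cov}_r|.
$$
The integral of this bound over $(u,v,u',v')$ is $O(1/n)$.

Separate the diagonal and off-diagonal terms in the last fold, and use $\theta\le2$. The numerator of (3.2) then has variance at most
$$
CQe^J/(n\ell_n)+C/n\le CR_n^2 .
$$
Finally, $\mathbb P_n\Pi_Q(x_1,X_1)$ estimates $f(x_1)\ge1/2$ with mean absolute error $O(Q^{-\gamma/k}+\sqrt{Q/n})=O(R_n)$. As $|\tau|\le2$, the theorem follows. $\square$

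### 6.3 Proof of Theorem 2

Fix a smooth $\kappa_0$ supported in $[-1/2,1/2]^k$, with $\int\kappa_0=0$ and $\kappa_0(0)=\|\kappa_0\|_\infty=1/12$. Put
$$
h=R_n^{1/\gamma},\qquad \kappa(x)=\kappa_0\{(x-x_1)/h\},\qquad \Delta=\eta_1R_n .
$$
Then $\|\Delta\kappa\|_\gamma\le C\eta_1$. We choose a small $\eta>0$, then a large $C_0$, and then a small $\eta_1>0$. The two hypotheses are indexed by $\sigma=\pm1$.

Suppose first that $a+b\ge\rho_0$. Let $\psi(v)$ be the cosine of $2\pi$ times the first coordinate of $v$. Take $p=1/2$, $Y(0)=0$, $Y(1)\in\{-1,1\}$ with mean $\eta\psi(V)$, and $\theta=1+\sigma\Delta\kappa\psi$. Both laws lie in the submodel, and $\tau=\sigma\eta\Delta\kappa/2$. The Kullback–Leibler divergence between the two samples is at most $Cnh^k\Delta^2=C\eta_1^2$. Le Cam's two-point argument gives the result.

From now on $a+b<\rho_0$. In particular, $c<1/2$.

#### Step 1: the staircase

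Choose growth rates as follows.

- If $a>b$, take $\nu_1=1$ and $1<\nu_2<a/b$.
- If $a<b$, take $\nu_2=1$ and $1<\nu_1<b/a$.
- If $a=b$, take $\nu_1=\nu_2=1$.

In each case $a\nu_1\le c$ and $b\nu_2\le c$. For $0\le j\le J+1$ let
$$
K_j=C_0ne^{\nu_1j},\qquad L_j=C_0ne^{\nu_2(J+1-j)},\qquad \delta_j=\eta K_j^{-a},\qquad \varepsilon_j=\eta L_j^{-b}.
$$
Consider the path with vertices $\mathsf v_1,\mathsf u_1,\mathsf v_2,\mathsf u_2,\dots,\mathsf v_J,\mathsf u_J$. Its edges form two matchings,
$$
\mathcal E^+=\{\mathsf u_j\mathsf v_j:1\le j\le J\},\qquad \mathcal E^-=\{\mathsf u_j\mathsf v_{j+1}:1\le j<J\}.
$$
The amplitude $\mu_{\mathsf x}$ of a vertex $\mathsf x$ is $\delta_j$ at $\mathsf u_j$ and $\varepsilon_j$ at $\mathsf v_j$. The edge $\mathsf e=\mathsf{xy}$ has coefficient $\omega_{\mathsf e}=\Delta/(\mu_{\mathsf x}\mu_{\mathsf y})$. By (2.1), an edge at $\mathsf u_j$ satisfies
$$
\omega_{\mathsf e}\le C(\eta,C_0)\,\eta_1\ell_n^{-1/2}\exp\{-(c-a\nu_1)j-(c-b\nu_2)(J-j)\}.
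$$
For small $\eta_1$, therefore,
$$
\sum_{\mathsf e}\omega_{\mathsf e}\le1\quad\text{if }a\ne b,\qquad\qquad \max_{\mathsf e}\omega_{\mathsf e}^2\le\frac1{2J}\quad\text{if }a=b. \tag{6.3}
$$
In both cases $\sum_{\mathsf e}\omega_{\mathsf e}^2\le1$.

Regard the domains of $U$ and $V$ as tori. For the vertex $\mathsf u_j$, partition the first into cubes of side $1/\lceil K_j^{1/d_A}\rceil$. For $\mathsf v_j$, partition the second into cubes of side $1/\lceil L_j^{1/d_B}\rceil$. Give every cube of every vertex an independent uniform sign.

In each of the two dimensions $d'$, fix a smooth bump that has integral zero, equals $1$ on $[0,1]^{d'}$, and is supported in $(-1,2)^{d'}$. Each vertex $\mathsf x$ has two random fields:

- $\Lambda_{\mathsf x}$ is the sign of the cube containing the argument.
- $\Phi_{\mathsf x}$ is the sum, over cubes, of the sign times the bump rescaled to that cube.

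Then $\|\Phi_{\mathsf x}\|_\infty\le C$ and $\int\Phi_{\mathsf x}=0$. At every point,
$$
E\Lambda_{\mathsf x}=E\Phi_{\mathsf x}=0,\qquad E(\Lambda_{\mathsf x}\Phi_{\mathsf x})=1. \tag{6.4}
$$

For $\mathsf e=\mathsf{xy}$ put $\xi_{\mathsf e}=\Lambda_{\mathsf x}\Lambda_{\mathsf y}$, a function of $(u,v)$. For a set $\mathcal E$ of edges, with $\mathrm i=\sqrt{-1}$, let
$$
Z(\mathcal E)=\begin{cases}1+\mathrm i\sum_{\mathsf e\in\mathcal E}\omega_{\mathsf e}\xi_{\mathsf e},&a\ne b,\\[2pt]
\prod_{\mathsf e\in\mathcal E}(1+\mathrm i\,\omega_{\mathsf e}\xi_{\mathsf e}),&a=b.\end{cases}
$$
Define
$$
W=\sum_{j=1}^J\delta_j\Phi_{\mathsf u_j},\qquad r=\sum_{j=1}^J\varepsilon_j\Phi_{\mathsf v_j},\qquad G=\operatorname{Im}Z(\mathcal E^+)-\operatorname{Im}Z(\mathcal E^-).
$$
By (6.3), $|G|\le3$. For large $n$, the amplitudes sum to at most $1$, and $|W|,|r|\le1/4$.

Each monomial of $G$ is a product of an odd number of vertex-disjoint edges. So $G$ changes sign when all $\mathsf u$-signs are reversed, and also when all $\mathsf v$-signs are reversed.

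#### Step 2: the laws and their separation

Take as reference the law under which $X$ is uniform and, independently, $(D,Y)$ equals $(0,0),(1,1),(1,-1)$ with probabilities $1/2,1/4,1/4$. Given the signs and $\sigma$, an observation has relative density
$$
F^\sigma=\{1+\sigma\kappa(X_1)G(U,V)\}(1+M),\qquad M=(1-D)W(U)+DYr(V). \tag{6.5}
$$
It integrates to one because $\int\kappa=\int W=0$, and it lies in $[1/2,2]$.

Set $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ have mean $r(V)$ and be independent of $D$ given $X$. Direct calculation gives
$$
\theta=(1+\sigma\kappa G)\Big(1+\frac W2\Big),\qquad g=\frac1{2+W},\qquad \theta_A=1+\frac W2,\qquad q_0=q_1=\frac12 .
$$
Since $\int\kappa=0$, the index $V$ is uniform and independent of $(U,D)$. Conditions (C1) and (C2) hold.

With $l=\lfloor\alpha\rfloor+1$, the geometric growth of $K_j$ gives
$$
|\nabla_y^lW|\le C\eta\sum_jK_j^{-a}\min\{1,(|y|K_j^{1/d_A})^l\}\le C\eta|y|^\alpha .
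$$
Thus $\|W\|_\alpha\le C\eta$, and likewise $\|r\|_\beta\le C\eta$, with $C$ free of $C_0$. For small $\eta$, all the nuisance requirements in (C3) hold.

For $f$ and $\tau$, use $\int r=0$ to obtain
$$
f=1+\sigma\kappa I_0,\qquad \tau=\frac{\sigma\kappa I_1}{1+\sigma\kappa I_0},
$$
where
$$
I_0=\iint G\,(1+W/2)\,du\,dv,\qquad I_1=\iint Gr\,(1+W/2)\,du\,dv.
$$
Sign reversal gives $EI_0=0$ and $E(Gr)=0$. By (6.4), only one-edge monomials of $G$ contribute to $E(GrW)$, and each contributes $\pm\Delta$. Hence
$$
EI_1=\{J\Delta-(J-1)\Delta\}/2=\Delta/2 .
$$

Call two points *$U$-close at level $j$* if their $U$-coordinates are within $3K_j^{-1/d_A}$ in the sup distance of the torus. Define *$V$-close at level $j$* in the same way, with $3L_j^{-1/d_B}$. Points that are not close at a level depend on disjoint sets of signs at the corresponding vertex.

Call two points *adjacent* if they are $U$-close at level $0$ or $V$-close at level $J+1$. Nonadjacent points depend on disjoint sets of signs at every vertex.

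The integrands of $I_0$ and $I_1$ are bounded, and adjacent pairs have measure $O(1/n)$. So both variances are $O(1/n)=o(\Delta^2)$. With probability tending to one,
$$
|I_0|\le\Delta,\qquad |I_1-\Delta/2|\le\Delta/4 .
$$
On this event, (F1) and $\|\Delta\kappa\|_\gamma\le C\eta_1$ show that the law belongs to $\mathcal P$ for small $\eta_1$. On the same event,
$$
\sigma\tau(x_1)\ge\Delta/96 . \tag{6.6}
$$

#### Step 3: cancellation within a cluster

Fix the observations. A *cluster* is a connected component of their adjacency graph. An observation is *local* if its $X_1$ lies in the cube of side $h$ centered at $x_1$.

Consider a cluster $\mathcal C$ with $m$ members, of which $m_0$ are local. Averaging over the signs, put
$$
\mathcal L_\sigma(\mathcal C)=E\prod_{i\in\mathcal C}F_i^\sigma .
$$
Let $S$ be the largest $j\in\{1,\dots,J\}$ at which two members are $U$-close, with $S=0$ if there is none. Let $S'$ be the smallest such $j$ at which two members are $V$-close, with $S'=J+1$ if there is none. Put $t=S-S'+2$.

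**Lemma 2.** *If $m_0=0$ or $t\le0$, then $\mathcal L_+(\mathcal C)=\mathcal L_-(\mathcal C)$. Otherwise*
$$
|\mathcal L_+(\mathcal C)-\mathcal L_-(\mathcal C)|\le C^m\Delta\,t^2\exp(ct+4m_0\sqrt t\,),
$$
*where $C$ does not depend on $C_0$ or $\eta_1$.*

**Proof.** The case $m_0=0$ is immediate from (6.5).

Call the vertices $\mathsf u_j$ with $j\le S$ and $\mathsf v_j$ with $j\ge S'$ *shared*, and the others *private*. An edge is *live* if both its ends are shared. Let $Z^\pm$ be the value of $Z$ on the live edges of $\mathcal E^\pm$.

Given all signs at shared vertices, the factors $F_i^\sigma$ are independent. Their conditional means are
$$
1+M_i^{\rm s}+\sigma\kappa(X_{1i})T_i,
$$
where $M_i^{\rm s}$ is the part of $M_i$ at shared vertices and $T_i$ is the conditional mean of $G(1+M_i)$. With all fields evaluated at observation $i$, we claim that
$$
T_i=(\operatorname{Im}Z^+-\operatorname{Im}Z^-)(1+M_i^{\rm s})
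+y_i\sum_{\mathsf x}\frac{\Delta}{\mu_{\mathsf x}}\Lambda_{\mathsf x}\big\{1^+_{\mathsf x}\operatorname{Re}Z^+-1^-_{\mathsf x}\operatorname{Re}Z^-\big\}. \tag{6.7}
$$
If $D_i=1$, the sum is over shared $\mathsf u$-vertices and $y_i=Y_i$. If $D_i=0$, it is over shared $\mathsf v$-vertices and $y_i=1$. The indicator $1^\pm_{\mathsf x}$ equals one when $\mathsf x$ has a private neighbor along $\mathcal E^\pm$.

To verify (6.7), recall that no vertex is repeated in a monomial of $G$. The conditional mean of $G$ therefore keeps exactly the monomials whose edges are all live. This gives the first term.

Next, multiply a monomial of $G$ by a private term $y_i\mu_{\mathsf y}\Phi_{\mathsf y}$ of $M_i$. By (6.4), the conditional mean vanishes unless $\mathsf y$ is the unique private vertex in the monomial. In that case $\mathsf y$ lies on an edge $\mathsf{xy}$ with $\mathsf x$ shared. This edge and the private term contribute
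$$
y_i\,\omega_{\mathsf{xy}}\mu_{\mathsf y}\Lambda_{\mathsf x}=y_i(\Delta/\mu_{\mathsf x})\Lambda_{\mathsf x}.
$$
Summing over the remaining edges gives $\operatorname{Re}Z^\pm$. This proves (6.7).

*The case $t\le0$.* Here $S'\ge S+2$. No edge is live, so $Z^\pm=1$. Every shared vertex has two private neighbors, one along each matching. Thus $T_i=0$ for every $i$, and $\mathcal L_+=\mathcal L_-$.

*The case $t\ge1$.* The *window* consists of the vertices with index in $[S'-1,S+1]$ and the edges between them. It has at most $2t+1$ edges. These include every live edge, and every edge at a shared vertex of the window.

Call the shared vertices outside the window *outer*. An outer vertex has two private neighbors. So it meets no live edge, and its brace in (6.7) equals $\operatorname{Re}Z^+-\operatorname{Re}Z^-$. We cancel the constant terms in this difference.

Let $\delta_*$ and $\varepsilon_*$ be the largest amplitudes of each kind in the window. Let $\omega_*$ be the sum of $\omega_{\mathsf e}$ over its edges. By Cauchy–Schwarz, $\omega_*\le2\sqrt t$.

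A window edge $\mathsf u_j\mathsf v_{j'}$ has $j'\ge j$, so
$$
\delta_*/\delta_j\le e^{c(j-S'+1)},\qquad \varepsilon_*/\varepsilon_{j'}\le e^{c(S+1-j)} .
$$
Multiplying and summing over the window edges gives
$$
\delta_*\varepsilon_*\omega_*\le(2t+1)\Delta e^{ct}. \tag{6.8}
$$

Expand $\prod_i\{1+M_i^{\rm s}+\sigma\kappa(X_{1i})T_i\}$. Up to a scalar of modulus at most one, each monomial is a product of three kinds of factors, all at shared vertices:

- *marks* $\mu_{\mathsf x}\Phi_{\mathsf x}$;
- live edges $\omega_{\mathsf e}\xi_{\mathsf e}$;
- *stubs* $(\Delta/\mu_{\mathsf x})\Lambda_{\mathsf x}$.

The *weight* of a monomial is the product of the uniform bounds on these factors. We must bound the total weight of the monomials that are odd in $\sigma$ and have nonzero mean.

Such a monomial has two parity properties. First, its total number of live edges and stubs is odd, because this holds for each monomial of each $T_i$. Second, every shared vertex occurs an even number of times, because all signs at one vertex can be reversed.

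Write the coefficient of each stub as $\omega_{\mathsf{xy}}\mu_{\mathsf y}$, where $\mathsf y$ is a private neighbor. In live edges, and in marks and stubs located at window vertices, tag each $\delta$ with a formal variable $z_1$, each $\varepsilon$ with $z_2$, and each $\omega$ with $z_3$.

The amplitudes are geometric sequences with bounded sums, and $\omega_{\mathsf e}\le1$. By (6.7), the tagged weight of one observation's factor is therefore dominated coefficientwise by $C(1+\delta_*z_1)(1+\varepsilon_*z_2)$, multiplied by $e^{2\omega_*z_3}$ if the observation is local. The whole product is dominated by
$$
C^m(1+\delta_*z_1)^m(1+\varepsilon_*z_2)^me^{2m_0\omega_*z_3}. \tag{6.9}
$$
We split the relevant monomials into two classes.

(i) *Some outer vertex carries both a stub and a mark.* If $a\ne b$, then $\operatorname{Re}Z^\pm=1$ and there are no outer stubs, so this class is empty.

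If $a=b$, the difference $\operatorname{Re}Z^+-\operatorname{Re}Z^-$ has weight at most $2(\cosh\omega_*-1)\le\omega_*^2e^{\omega_*}$. The stub and the mark come from different observations and together have weight at most $C\Delta$. There are at most $2J$ choices of the vertex and $m^2$ choices of the observations. By (6.3), $J\omega_*^2\le5t^2$. The class therefore has weight at most
$$
C^mJ\Delta\,\omega_*^2e^{2m_0\omega_*}\le C^m\Delta\,t^2e^{2m_0\omega_*}.
$$

(ii) *No outer vertex carries both.* By the second parity property, the number of outer stubs is even. Let $n_E$ count live edges. Let $s_U,s_V$ count stubs, and $n_U,n_V$ count marks, at the $\mathsf u$- and $\mathsf v$-vertices of the window. Then
$$
n_E+s_U+s_V\ \text{ is odd},\qquad n_E+s_U+n_U\ \text{ and }\ n_E+s_V+n_V\ \text{ are even}.
$$
It follows that $n_U+s_V$ and $n_V+s_U$ are odd. These are the degrees in $z_1$ and $z_2$, and $n_E+s_U+s_V$ is the degree in $z_3$. So the monomial is divisible by $z_1z_2z_3$.

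The class therefore has weight at most the derivative $\partial_{z_1}\partial_{z_2}\partial_{z_3}$ of (6.9) at $(1,1,1)$. By (6.8), this is at most
$$
C^m\delta_*\varepsilon_*\omega_*e^{2m_0\omega_*}\le C^m\Delta\,t\,e^{ct+2m_0\omega_*}.
$$
Adding the two classes and using $\omega_*\le2\sqrt t$ proves the lemma. $\square$

#### Step 4: counting clusters

Let $\bar P_\sigma$ be the law of the sample after averaging over the signs.

**Lemma 3.** *Under $\bar P_\sigma$, the expected number of clusters with given $(m,m_0,S,S')$ and $m\ge2$ is at most*
$$
nh^{km_0}\,C^mC_0^{1-m}\exp\{-\nu_1S-\nu_2(J+1-S')\},
$$
*where $C$ does not depend on $C_0$ or $\eta_1$.*

**Proof.** Since $\theta\le2$, we may treat any $m$ covariate vectors as independent and uniform at the cost of a factor $2^m$.

Choose a pair that is $U$-close at level $S$, if $S\ge1$. Choose a pair that is $V$-close at level $S'$, if $S'\le J$. These pairs form a forest in the adjacency graph, so some spanning tree of the cluster contains them.

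There are at most $n^m/m!$ sets of observations and $m^{m-2}$ trees. There are at most $m^2$ choices of the distinguished tree edges and $2^m$ choices of the local members.

Under the uniform law, the torus differences in $U$ and $V$ along the tree edges are all independent and uniform. They are also independent of the $X_1$-coordinates. Locality has probability at most $h^{km_0}$, and an ordinary tree edge has probability at most $C/(C_0n)$. The distinguished edges have probabilities at most $C/K_S$ and $C/L_{S'}$. If they coincide, that edge has probability at most
$$
\frac C{K_SL_{S'}}\le\frac C{C_0n}\exp\{-\nu_1S-\nu_2(J+1-S')\}.
$$
Multiplying these bounds and using $m^m/m!\le e^m$ proves the claim. $\square$

#### Step 5: indistinguishability

Summing (6.5) over $Y$ removes $r$. Reversing the $\mathsf v$-signs then changes $\sigma$ to $-\sigma$. Hence $(X_i,D_i)_{i\le n}$ has the same law under $\bar P_+$ and $\bar P_-$.

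Different clusters depend on disjoint signs, so the mixture density is $\prod_{\mathcal C}\mathcal L_\sigma(\mathcal C)$. Given $(X_i,D_i)_{i\le n}$, the outcomes of different clusters are therefore independent.

For one cluster, the conditional density of its treated outcomes relative to uniform signs is $\mathcal L_\sigma/\bar{\mathcal L}$. Here $\bar{\mathcal L}$ is the average of $\mathcal L_\sigma$ over those outcomes, and it is free of $\sigma$ by the same reversal. Since $\mathcal L_\sigma,\bar{\mathcal L}\ge2^{-m}$, the conditional squared Hellinger distance for the cluster is at most $4^m\max|\mathcal L_+-\mathcal L_-|^2$.

Squared Hellinger distance is subadditive over products, and $J+1-S'=J-1-S+t$. Lemmas 2 and 3 thus give
$$
\mathcal H^2(\bar P_+,\bar P_-)\le n\Delta^2\sum_{m\ge2}\sum_{m_0=1}^m\sum_{S=0}^J\sum_{t=1}^{J+1}
C^mC_0^{1-m}h^{km_0}\,t^4e^{2ct+8m_0\sqrt t}\,e^{-\nu_1S-\nu_2(J-1-S+t)} .
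$$
We bound the four sums in turn.

1. Since $h$ decays polynomially and $J\asymp\log n$, we have $h^ke^{8\sqrt{J+1}}\le1$. Each term is therefore at most its value at $m_0=1$.
2. For large $C_0$, the sum $\sum_m mC^mC_0^{1-m}$ is finite.
3. Since $2c<1\le\nu_2$, the sum $\sum_tt^4e^{-(\nu_2-2c)t+8\sqrt t}$ is finite.
4. By the choice of $\nu_1$ and $\nu_2$, we have $\sum_{S=0}^Je^{-\nu_1S-\nu_2(J-S)}\le C\ell_ne^{-J}$.

Combining these with (2.1),
$$
\mathcal H^2(\bar P_+,\bar P_-)\le Cnh^k\Delta^2\ell_ne^{-J}\le C\eta_1^2 .
$$
For small $\eta_1$, the total variation distance is at most $1/2$. The sign of any estimator $\tilde\tau$ then misidentifies a uniformly chosen $\sigma$ with probability at least $1/4$.

Outside a prior event of probability $o(1)$, the law lies in the stated submodel of $\mathcal P$ and satisfies (6.6). Taking the supremum over that submodel,
$$
\sup_PE_P|\tilde\tau-\tau(x_1)|\ge\frac\Delta{96}\Big\{\frac14-o(1)\Big\}\ge\frac{R_n}C .\qquad\square
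$$
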